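# Lower Bounds for the Whitened Score Gap in Linear SDE Implementations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte Carlo check of a fitted stochastic differential equation (SDE) responds only to the gap between the target and reference distributions of its score. This gap is at most the total variation distance between the path laws. We determine how much smaller it can be for the whitened residual energy, when the fitted implementation is linear with nonsingular covariance and the target path is Gaussian. With $N$ scalar residuals, the smallest gap among targets at distance at least $\varepsilon\le1/2$ lies between $(c\varepsilon^2/N)^{2N}$ and $(c'\varepsilon^2/N)^{2N}$, for absolute constants $c,c'>0$. For fixed $N$, the gap therefore vanishes if and only if the total variation distance does, and the optimal exponent is $4N$. Every singular target leaves a positive gap. The smallest such gap is $\{\rho_*+o(1)\}^N$, where $\rho_*\approx0.067$ is given by an elliptic-integral formula. For residuals with mean zero, the exponent falls from $4N$ to $2$. The extremal targets come from Gauss–Radau quadrature for a weight that depends on its own nodes.

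## 1 Introduction

Zheng (2026) criticises a fitted SDE by ranking a residual score of a held-out path among the scores of simulated paths. The rejection probability differs from its Monte Carlo level by at most the *score gap*, the Kolmogorov distance between the two score distributions. That gap is in turn at most the total variation distance between the path laws. In one linear example with singular true covariance, Zheng finds that the gap of the whitened energy stays positive as the fitted coefficient approaches the truth. We ask whether any fit could avoid this, and how far below total variation the gap can lie.

A two-dimensional example shows the difficulty. Let the reference be standard planar Brownian motion, observed at unit intervals, and let the target solve

$$
\mathrm dX_{1,t}=\mathrm dt+(\sqrt3-1)^{1/2}\,\mathrm dW_t,\qquad
\mathrm dX_{2,t}=(2-\sqrt3)^{1/2}\,\mathrm dt. \tag{1}
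$$

The second coordinate is deterministic, so one increment distinguishes the laws without error. Nevertheless, the squared length of an increment has first three cumulants $2,4,16$ under both laws. Over $K$ intervals the score gap is $O(1/K)$. As the path grows, the power of the energy test converges to its level.

Section 3 gives the limits of this cancellation for linear references with nonsingular covariance and Gaussian targets. With $N$ scalar residuals, the gap is bounded below by a multiple of the $4N$th power of total variation. Examples attain both the exponent and the dependence on $N$, up to an absolute constant in the base. For singular targets we identify the exact exponential rate. Section 4 gives the consequences for repeated and long held-out paths.

The conditions under which a Gaussian quadratic form is exactly chi-square are classical (Khatri, 1963; Driscoll, 1999). They settle the case of zero gap but give no rate. Christoph, Prohorov and Ulyanov (2000) prove a stability theorem for a different inverse problem, in which the form is fixed and the common law of its symmetric inputs is unknown. Götze et al. (2019) bound the distance between Gaussian norm distributions from above, as does Proposition 2 of Zheng (2026). Berrett et al. (2020) bound excess rejection by total variation. Our lower bounds run in the opposite direction. We know of no earlier result giving the exponent or the rate for singular targets.

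Several ingredients are established methods. Wu and Yang (2020) use moment matching and Gauss quadrature to obtain sharp rates for Gaussian mixtures. Wang (2026) matches finitely many cumulants of two noncentral quadratic forms that share a covariance. Our treatment of the exponential rate follows the potential-theoretic approach to rational approximation of Gonchar and Rakhmanov (1989). The feature particular to the present problem is that the target's variances are both the quadrature nodes and the jump points of the quadrature weight. All proofs are in the Supplementary Material.

## 2 Reference laws and whitened energy

### 2.1 The fitted implementation and its targets

We condition throughout on the information used for fitting. A path consists of $K$ observations in $\mathbb R^d$ after a fixed initial state. Put $N=dK$. Under the reference law $Q$,

$$
X_{k+1}=\widehat\Phi_k(X_k)+\widehat\Sigma_k^{1/2}Z_k,\qquad k=0,\ldots,K-1,
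$$

where $\widehat\Phi_k$ is affine, $\widehat\Sigma_k\succ0$ is deterministic and the $Z_k$ are independent standard-normal vectors. This covers Euler implementations of linear additive-noise SDEs, with any number of substeps, whose observation-step covariance is nonsingular.

The whitened residuals are

$$
U_k=\widehat\Sigma_k^{-1/2}\{X_{k+1}-\widehat\Phi_k(X_k)\}.
$$

Stack them into $U\in\mathbb R^N$. The map from the path to $U$ is an affine bijection, and $U\sim\mathcal N(0,I_N)$ under $Q$.

A *target* is any Gaussian path law $P$, possibly degenerate. Under $P$, write $U\sim\mathcal N(m,C)$. Every pair $(m,C)$ occurs. We call the target *singular* if $C$ is singular, which is equivalent to $d_{\mathrm{TV}}(P,Q)=1$.

The targets constructed below have diagonal $C$. With $m_k,C_k$ denoting the blocks for interval $k$, they are generated by

$$
X_{k+1}=\widehat\Phi_k(X_k)+\widehat\Sigma_k^{1/2}(m_k+C_k^{1/2}Z_k).
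$$

They are therefore linear Euler implementations themselves, with coefficients that may change between intervals.

### 2.2 The smallest score gap

The whitened energy is $\|U\|^2/N$, and its score gap is

$$
\Delta(P)=\sup_x\left|P(\|U\|^2\le x)-\mathbb P(\chi_N^2\le x)\right|.
$$

By Corollary 1 of Zheng (2026), the rank test with $M$ reference paths and nominal level $\alpha$ rejects with probability within $\Delta(P)$ of $\lfloor\alpha(M+1)\rfloor/(M+1)$.

For $0<\varepsilon\le1$, define

$$
\omega_N(\varepsilon)=\inf\{\Delta(P):d_{\mathrm{TV}}(P,Q)\ge\varepsilon\},\qquad
\ell_N(\varepsilon)=\min\left\{1,\frac1N\log\frac1{1-\varepsilon^2}\right\},
$$

with $\ell_N(1)=1$. The infimum is over Gaussian targets and does not depend on $Q$. We have $\ell_N(\varepsilon)\ge\varepsilon^2/N$, and $\ell_N(\varepsilon)\le4\varepsilon^2/(3N)$ when $\varepsilon\le1/2$.

## 3 How small the score gap can be

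### 3.1 A converse to the total variation bound

**Theorem 1 (Smallest gap at a given distance).** *In the setting of Section 2, for every $N\ge1$ and $0<\varepsilon\le1$,*

$$
\left\{\frac{\ell_N(\varepsilon)}{660}\right\}^{2N}\le\omega_N(\varepsilon)\le\{128\,\ell_N(\varepsilon)\}^{2N}. \tag{2}
$$

The exponent comes from cumulant matching. The first $2N$ cumulants of the energy determine whether $P=Q$, whereas the first $2N-1$ do not. A suitable target with variance errors and squared mean errors of order $t$ has a gap of order $t^{2N}$. Its total variation distance from $Q$ is of order $t^{1/2}$.

**Corollary 1 (When the gap vanishes after fitting).** *For every fit and target as in Section 2,*

$$
\left\{\frac{d_{\mathrm{TV}}(P,Q)^2}{660N}\right\}^{2N}\le\Delta(P)\le d_{\mathrm{TV}}(P,Q).
$$

*Along any sequence of such fits with $N$ fixed, the gap tends to zero in probability if and only if the total variation distance does.*

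The persistent gap in Section 4.3 of Zheng (2026) is therefore an instance of a general obstruction. If the true Gaussian path law is degenerate, no linear fit with nonsingular covariance can make the whitened gap vanish. This holds for every estimator and every linear model class.

### 3.2 Singular targets

The quantity $\omega_N(1)$ is the best constant in this obstruction. Let

$$
\mathsf K(\kappa)=\int_0^{\pi/2}(1-\kappa^2\sin^2\theta)^{-1/2}\,\mathrm d\theta
$$

be the complete elliptic integral of the first kind, and put

$$
F_*=\min_{0<\kappa<1}\frac1{\mathsf K(\kappa)}
\left\{\pi\mathsf K\big(\sqrt{1-\kappa^2}\big)
+\int_0^{\pi/2}\frac{\operatorname{artanh}(\kappa^2\sin^2\theta)}{\sqrt{1-\kappa^2\sin^2\theta}}\,\mathrm d\theta\right\},
\qquad \rho_*=e^{-F_*}. \tag{3}
$$

Numerically, $\rho_*\approx0.067$. The proofs do not use this decimal value.

**Theorem 2 (Exact rate for singular targets).** *In the setting of Section 2,*

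$$
\lim_{N\to\infty}\omega_N(1)^{1/N}=\rho_*.
$$

*Moreover, there are singular targets $P_N$ under which the law of $\|U\|^2$ is within $\{\rho_*+o(1)\}^N$ of $\chi_N^2$ in total variation.*

These targets lie on a hyperplane of reference probability zero. Yet no test based on the energy, whatever its rejection region, has power more than $\{\rho_*+o(1)\}^N$ above its size against them.

### 3.3 Residuals with mean zero

Both theorems use errors in the mean to offset errors in the variance. Without mean errors, the gap is much larger.

**Proposition 1 (Centred targets).** *If $m=0$, then*

$$
\Delta(P)\ge\frac{d_{\mathrm{TV}}(P,Q)^2}{5000\,N^{3/2}}.
$$

*For each $N\ge2$, the exponent $2$ of the total variation distance cannot be reduced.*

The linear family in Section 4.3 of Zheng (2026) starts at zero and has $m=0$. Proposition 1 thus supplies a lower bound to accompany the upper bound given there.

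## 4 Repeated paths and long paths

Suppose that we observe the energies of $n$ independent held-out paths. Let $n_N(\varepsilon)$ be the least $n$ for which some test based on these energies has size at most $1/4$ and power at least $3/4$ against every Gaussian target with $d_{\mathrm{TV}}(P,Q)\ge\varepsilon$.

**Corollary 2 (Number of held-out paths).** *For every $N\ge1$ and $0<\varepsilon\le1$,*

$$
\tfrac16\{128\,\ell_N(\varepsilon)\}^{-4N}\le n_N(\varepsilon)\le6\{\ell_N(\varepsilon)/660\}^{-4N}.
$$

For fixed $N$, the required number of paths is thus of order $\varepsilon^{-8N}$.

We next consider one long path with a misfit that is constant in time. The residuals below arise, for example, when target and reference both have constant drift and diffusion.

**Corollary 3 (Constant misfit).** *Suppose the $U_k$ are independent with common law $\mathcal N(m_0,C_0)\ne\mathcal N(0,I_d)$. Let $\Delta_K$ be the gap over $K$ intervals.*

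*(a) For every such law, $\liminf_{K\to\infty}K^{d-1}\Delta_K>0$. For every $d$, some law with singular $C_0$ has $\Delta_K=O(K^{1-d})$.*

*(b) There are laws with singular $C_0$, one for each $d$, such that every score computed from $(\|U_0\|^2,\ldots,\|U_{K-1}\|^2)$ has gap at most $K\{\rho_*+o(1)\}^d$. Here $o(1)$ refers to $d\to\infty$ and does not depend on $K$ or the score.*

Example (1) attains the fastest decay possible in two dimensions. Part (b) covers cumulative sums and lag correlations of the interval energies.

## 5 Discussion

For fixed $N$ and Gaussian targets, the whitened gap and total variation define the same notion of convergence to the reference. Their rates can nevertheless differ by the power $4N$. A very small gap guarantees calibration, but gives little assurance that the path laws are close.

The lower bounds require both whitening and a restriction on the target. Consider a score $\sum_iw_iu_i^2$ in orthonormal coordinates $u_i$ of $U$, with positive weights and $w_1\ne w_2$. The centred target with variances $w_2/w_1,\ w_1/w_2,\ 1,\ldots,1$ has gap zero. Hence whitening is, up to scale, the only positive-definite weighting with a converse of this kind. Without Gaussianity, the law of $(\|Z\|,0,\ldots,0)$, for $Z\sim\mathcal N(0,I_N)$, has gap zero even under whitening.

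Our examples concern energy. Features of the signed residuals can detect them, as the residual mean does in (1). Our lower bounds concern the supremum over thresholds and do not bound rejection error at one prescribed level. We have not optimised the constants in (2) or the power of $N$ in Proposition 1.

# Supplementary Material

Sections S1 and S2 give the common tools. Section S3 proves Theorem 1, Section S4 proves Theorem 2, and Section S5 proves the remaining statements.

## S1 The energy transform

Let $\lambda_1,\ldots,\lambda_N\ge0$ be the eigenvalues of $C$. Let $\mu_i\ge0$ be the squared coordinates of $m$ in a corresponding orthonormal basis. For continuous $f$, define

$$
\Lambda(f)=\sum_{i=1}^N\left\{\int_{\lambda_i}^1f(\lambda)\,\mathrm d\lambda-\mu_if(\lambda_i)\right\}.
$$

The integrals are oriented. Thus $\Lambda$ is a finite signed measure with compact support in $[0,\infty)$.

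Put $f_s(\lambda)=s/(1+s\lambda)$ and $H(s)=\Lambda(f_s)$. For $\operatorname{Re}s\ge0$, the Laplace transform of $\|U\|^2/2$ under $P$ is

$$
L(s)=\prod_{i=1}^N(1+s\lambda_i)^{-1/2}\exp\left\{-\frac{s\mu_i}{2(1+s\lambda_i)}\right\}
=L_0(s)e^{H(s)/2}, \tag{S1}
$$

where $L_0(s)=(1+s)^{-N/2}$ is the transform under $Q$. Expansion at zero gives

$$
\operatorname{cum}_j(\|U\|^2)-\operatorname{cum}_j(\chi_N^2)=-2^{j-1}j!\,\Lambda(\lambda^{j-1}). \tag{S2}
$$

**Lemma S1 (From the gap to test functions).** *Put $A(s)=\Delta(P)|s|\,|1+s|^{N/2}/\operatorname{Re}s$. Let $\Omega\subset\{\operatorname{Re}s>0\}$ be a compact convex set meeting the real axis, on which $A\le1/2$. Then $|H|\le4A$ on $\Omega$.*

*Suppose also that $\Omega$ is a disc or rectangle. Let $f(\lambda)=R(\lambda)/\prod_{j=1}^n(1+s_j\lambda)$, where $R$ is a polynomial of degree less than $n$ and every $s_j$ is interior to $\Omega$. Then*

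$$
|\Lambda(f)|\le\frac2\pi\oint_{\partial\Omega}|f(-1/s)|\,A(s)\,\frac{|\mathrm ds|}{|s|^2}. \tag{S3}
$$

*Proof.* Integration by parts gives $|L(s)-L_0(s)|\le\Delta(P)|s|/\operatorname{Re}s$. Hence $|e^{H/2}-1|\le A\le1/2$. The function $H/2$ is continuous on $\Omega$ and real at its real points, so it equals the principal logarithm of $e^{H/2}$. The first claim follows from $|\log(1+w)|\le2|w|$ for $|w|\le1/2$.

For $\lambda\ge0$, the substitution $\zeta=-1/s$ gives

$$
\frac1{2\pi i}\oint_{\partial\Omega}f(-1/s)f_s(\lambda)\frac{\mathrm ds}{s^2}
=\frac1{2\pi i}\oint\frac{f(\zeta)}{\lambda-\zeta}\,\mathrm d\zeta=f(\lambda).
$$

The last equality holds because the image contour encloses every pole of $f$ and excludes $\lambda$, while $f(\infty)=0$. Apply $\Lambda$ and use $|H|\le4A$. ∎

## S2 Cumulant matching and quadrature

Let $[\lambda_-,\lambda_+]$ be the smallest interval containing $1,\lambda_1,\ldots,\lambda_N$.

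**Lemma S2 (A polynomial that detects variance error).** *If $\lambda_-<\lambda_+$, then*

$$
p(\lambda)=\frac{(1-\lambda)\prod_{i=1}^N(\lambda-\lambda_i)^2}{(\lambda-\lambda_-)(\lambda_+-\lambda)} \tag{S4}
$$

*is a monic polynomial of degree $2N-1$. For every continuous $D>0$ on $[\lambda_-,\lambda_+]$,*

$$
\Lambda(p/D)\ge\int_{\lambda_-}^{\lambda_+}\frac{|p|}{D}\,\mathrm d\lambda.
$$

*Proof.* The distinct points $\lambda_\pm$ are zeros of the numerator, so $p$ is a polynomial. Each $\lambda_i$ is at least a double zero of the numerator, so $p(\lambda_i)=0$. The terms containing $\mu_i$ therefore vanish.

On $(\lambda_-,\lambda_+)$, we have $(1-\lambda)p(\lambda)\ge0$. Consequently $\int_{\lambda_i}^1p/D$ equals the integral of $|p|/D$ over the interval between $\lambda_i$ and $1$. These intervals cover $[\lambda_-,\lambda_+]$. ∎

Suppose the first $2N$ cumulants in (S2) agree. Lemma S2 with $D=1$ forces every $\lambda_i$ to equal one. Then $\Lambda(1)=-\sum_i\mu_i=0$, so $P=Q$. The next lemma, with $D=1$, shows that $2N-1$ cumulants do not suffice.

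**Lemma S3 (A quadrature rule that determines its own weight).** *For every continuous $D>0$ on $[0,1]$, there are $0=\lambda_1<\cdots<\lambda_N<1$ and $\mu_i>0$ such that*

$$
\Lambda(R/D)=0\quad\text{for every polynomial }R\text{ of degree at most }2N-2. \tag{S5}
$$

*If $D=1$, then $\sum_i\mu_i=\sum_i(1-\lambda_i)\ge N/4$.*

*Proof.* Fix $\lambda_1=0$. For a point of the simplex $0\le\lambda_2\le\cdots\le\lambda_N\le1$, put

$$
w(\lambda)=\#\{i:\lambda_i\le\lambda\},\qquad
\mathrm d\sigma=\frac{w(\lambda)}{D(\lambda)}\,\mathrm d\lambda\quad\text{on }[0,1].
$$

The monic orthogonal polynomial of degree $N-1$ for $\lambda\,\mathrm d\sigma$ has simple zeros in $(0,1)$. The moments of $\sigma$ depend continuously on the chosen point, and hence so do these ordered zeros. Brouwer's theorem gives a point at which the zeros are $\lambda_2,\ldots,\lambda_N$.

At this point, put $V(\lambda)=\prod_{i=1}^N(\lambda-\lambda_i)$. A polynomial $R$ of degree at most $2N-2$ can be written as $VR_1+R_2$, with $\deg R_1\le N-2$ and $\deg R_2\le N-1$. Orthogonality gives $\int VR_1\,\mathrm d\sigma=0$. Interpolating $R_2$ at the nodes yields the Gauss–Radau rule

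$$
\int R\,\mathrm d\sigma=\sum_i\beta_iR(\lambda_i).
$$

Taking $R$ to be the square of a Lagrange basis polynomial shows that $\beta_i>0$. Set $\mu_i=\beta_iD(\lambda_i)$. Since $\sum_i\int_{\lambda_i}^1R/D=\int R\,\mathrm d\sigma$, this proves (S5).

Now let $D=1$. The polynomials $p$ in (S4) and $(V^2)'/(2N)$ are both monic of degree $2N-1$. By (S5) and Lemma S2,

$$
\frac{V(1)^2}2=\Lambda\left(\frac{(V^2)'}{2N}\right)=\Lambda(p)\ge\int_0^1|p|\ge4^{1-2N}.
$$

The last step is the Korkin–Zolotarev inequality: a monic polynomial of degree $n$ has $L^1[0,1]$ norm at least $4^{-n}$. Thus $\prod_i(1-\lambda_i)\ge4^{-N}$. The arithmetic–geometric mean inequality gives $\sum_i(1-\lambda_i)\ge N/4$. Finally, $\Lambda(1)=0$ identifies this sum with $\sum_i\mu_i$. ∎

For $N=2$ and $D=1$, the values $(\lambda_1,\mu_1)=(0,2-\sqrt3)$ and $(\lambda_2,\mu_2)=(\sqrt3-1,1)$ satisfy (S5). They give example (1).

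## S3 Proof of Theorem 1

### S3.1 The lower bound

Put $r=220\,\Delta(P)^{1/(2N)}$. We first show that

$$
r<1\quad\Longrightarrow\quad\max_i|1-\lambda_i|\le r,\qquad\|m\|^2\le6Nr. \tag{S6}
$$

Assume $r<1$ and take $\Omega=\{|s-1|\le1/2\}$. On this disc,

$$
A(s)\le A_0:=2(5/2)^{N/2}\Delta(P)\le2(r/174)^{2N}\le1/2.
$$

Put $\tau=\min\{1,\lambda_+-\lambda_-\}$ and suppose $\tau>0$. The interval $I=[\lambda_-,\lambda_-+\tau]$ lies in $[0,2]$. Let $J=\int_I|p|>0$, with $p$ from (S4).

Let $v$ be the affine coordinate mapping $I$ onto $[-1,1]$. Expand $p=\sum_{j<2N}a_j\mathsf U_j(v)$ in Chebyshev polynomials of the second kind. Since $|\mathsf U_j(v)|\sqrt{1-v^2}\le1$ on $[-1,1]$, orthogonality gives $|a_j|\le4J/(\pi\tau)$. The three-term recurrence gives $|\mathsf U_j(v)|\le(2|v|+1)^j$ for complex $v$. If $|\zeta|\le2$, then $|v(\zeta)|\le8/\tau$, and so

$$
|p(\zeta)|\le\frac{4J}{\pi\tau}\sum_{j=0}^{2N-1}\left(\frac{17}\tau\right)^j
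\le\frac J{4\pi}\left(\frac{17}\tau\right)^{2N}.
$$

Apply Lemmas S1 and S2 to $f=p/(1+\lambda)^{2N}$. The circle $\partial\Omega$ has length $\pi$, and on it $|1/s|\le2$ and $|1-1/s|\ge1/3$. Hence

$$
3^{-2N}J\le\Lambda(f)\le\frac2\pi A_0J\left(\frac{51}\tau\right)^{2N}.
$$

It follows that $\tau^{2N}\le(4/\pi)(153r/174)^{2N}\le r^{2N}$. Since $r<1$, we obtain $\lambda_+-\lambda_-\le r$. This also holds when $\tau=0$.

Every $\lambda_i$ is now at most two, and $|H(1)|\le4A_0\le r$. Therefore

$$
\frac{\|m\|^2}3\le\sum_i\frac{\mu_i}{1+\lambda_i}
=\sum_i\int_{\lambda_i}^1\frac{\mathrm d\lambda}{1+\lambda}-H(1)\le(N+1)r,
$$

which proves (S6).

The quantity $1-d_{\mathrm{TV}}(P,Q)^2$ is at least the squared Hellinger affinity, which equals

$$
\prod_i\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\exp\left\{-\frac{\mu_i}{2(1+\lambda_i)}\right\}.
$$

Also, $\log\{(1+\lambda)/(2\sqrt\lambda)\}\le(1-\lambda)^2/(8\lambda)$. Thus, when every $\lambda_i\ge1/2$,

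$$
\log\frac1{1-d_{\mathrm{TV}}(P,Q)^2}\le\frac14\sum_i(1-\lambda_i)^2+\frac13\|m\|^2. \tag{S7}
$$

Let $d_{\mathrm{TV}}(P,Q)\ge\varepsilon$. If $r\le1/2$, then (S6) and (S7) give $\ell_N(\varepsilon)\le3r$. If $r>1/2$, the same inequality is immediate. This is the lower bound in (2).

### S3.2 The upper bound

Take $(\lambda_i,\mu_i)$ from Lemma S3 with $D=1$, and put $e_j=\Lambda\{(1-\lambda)^{j-1}\}$. Then $e_j=0$ for $j<2N$. Each $e_j$ is a difference of two numbers in $[0,N]$, so $|e_j|\le N$.

For $0<t\le1/4$, let $P_t$ have variances $1-t(1-\lambda_i)$ and squared means $t\mu_i$. This replaces $e_j$ by $t^je_j$. For real $s>0$, put $z=s/(1+s)$. Since $f_s(\lambda)=\sum_{j\ge1}z^j(1-\lambda)^{j-1}$ on $[0,1]$, the transform under $P_t$ satisfies

$$
\frac{L(s)}{L_0(s)}=\exp\left\{\frac12\sum_{j\ge2N}e_j(tz)^j\right\}=:1+\sum_{j\ge1}h_jz^j.
$$

Comparison of coefficients gives

$$
\sum_{j\ge1}2^j|h_j|\le\exp\{N(2t)^{2N}\}-1\le2N(2t)^{2N}\le2(3t)^{2N}.
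$$

We now use the classical Laguerre expansion for quadratic forms. Put $a=N/2$, let $\gamma_a$ be the gamma density of shape $a$, and write $(a)_j$ for the rising factorial. The rescaled Laguerre polynomials $\psi_j=j!\,\mathsf L_j^{(a-1)}/(a)_j$ are orthogonal under $\gamma_a$, with

$$
\int_0^\infty e^{-sx}\psi_j(x)\gamma_a(x)\,\mathrm dx=z^jL_0(s),\qquad
\int\psi_j^2\gamma_a=\frac{j!}{(a)_j}\le2^j.
$$

The series $\sum_jh_j\psi_j$ converges in $L^2(\gamma_a)$. By uniqueness of Laplace transforms, $\|U\|^2/2$ has density $(1+\sum_jh_j\psi_j)\gamma_a$ under $P_t$. The chi-square divergence $\mathcal D_t$ of its law from the reference law therefore satisfies

$$
\mathcal D_t\le4(3t)^{4N},\qquad\Delta(P_t)\le\tfrac12\mathcal D_t^{1/2}\le(3t)^{2N}. \tag{S8}
$$

Under $P_t$, we have $C\preceq I_N$ and $\|m\|^2\ge tN/4$. The event $\{m^\top U>\|m\|^2/2\}$ gives $d_{\mathrm{TV}}(P_t,Q)\ge\mathbb P(|Z|\le\|m\|/2)$ for scalar standard-normal $Z$. Comparing a square with its inscribed disc gives $\mathbb P(|Z|\le x)^2\ge1-e^{-x^2/2}$. Hence

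$$
d_{\mathrm{TV}}(P_t,Q)^2\ge1-e^{-tN/32}.
$$

If $\ell_N(\varepsilon)\le1/128$, take $t=32\ell_N(\varepsilon)$. Then $d_{\mathrm{TV}}(P_t,Q)\ge\varepsilon$, and (S8) proves the upper bound in (2). Otherwise that bound exceeds one. ∎

## S4 Proof of Theorem 2

### S4.1 Reduction to the positive half-line

Write $q(s)=\sqrt{1+s}$, using the principal root. Given a finite list of points $s_j$ with $\operatorname{Re}s_j\ge0$, arranged in conjugate pairs, put

$$
D(\lambda)=\prod_j(1+s_j\lambda),\qquad
B(q)=\prod_j\frac{q-q(s_j)}{q+q(s_j)}. \tag{S9}
$$

Then $D>0$ on $[0,\infty)$. Also $|B|\le1$ in the right half-plane, with equality on the imaginary axis. Under $s=-1/\lambda$, we have $q^2=1-1/\lambda$, and $q$ is imaginary exactly when $\lambda\in(0,1]$.

For $s=iy$ with $y$ real, write $q(s)=c+iv$. Then $c\ge1$, $v^2=c^2-1$ and $|y|=y(c):=2c\sqrt{c^2-1}$. Thus

$$
|L_0(iy)|=e^{-N\varphi(c)},\qquad
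\varphi(c)=\tfrac12\log(2c^2-1)=\tfrac12\log|1+iy|.
$$

For a second such point $q'=c'+iv'$, direct multiplication gives

$$
(q\mp q')(q\mp\overline{q'})=2(c'\mp c)(c'\mp iv).
$$

Consequently

$$
\left|\frac{(q-q')(q-\overline{q'})}{(q+q')(q+\overline{q'})}\right|=\frac{|c-c'|}{c+c'}. \tag{S10}
$$

This identity leads to the Green potential of the right half-plane,

$$
G_\nu(c)=\int\log\frac{c+c'}{|c-c'|}\,\mathrm d\nu(c').
$$

We use two classical facts.

(a) For a compact interval in $(0,\infty)$ and a continuous field $\varphi$, there are a probability measure $\nu$ on the interval and a constant $F$ with the following properties. On the support of $\nu$, $G_\nu+\varphi\le F$. On the interval, outside a set of capacity zero, $G_\nu+\varphi\ge F$ (Saff and Totik, 1997, Section II.5).

(b) Put $b=(1-\kappa^2)^{-1/2}$. Let $\sigma_b$ be the probability measure on $[1,b]$ with density proportional to $\{(c^2-1)(b^2-c^2)\}^{-1/2}$. Then $G_{\sigma_b}$ equals $\pi\mathsf K(\sqrt{1-\kappa^2})/\mathsf K(\kappa)$ on $[1,b]$ and is no larger elsewhere. This is the equilibrium measure in Zolotarev's problem, obtained from the elliptic-integral map onto a rectangle (Akhiezer, 1990).

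**Lemma S4 (The equilibrium constant).** *There is a probability measure $\nu$ with support $[1,b_*]$, where $1<b_*<\infty$, such that $G_\nu+\varphi\ge F_*$ on $[1,\infty)$, with equality on $[1,b_*]$.*

*Proof.* We use the functional of Mhaskar and Saff (1985) in its Green-potential form,

$$
\Psi(b)=\frac{\pi\mathsf K(\sqrt{1-\kappa^2})}{\mathsf K(\kappa)}+\int\varphi\,\mathrm d\sigma_b.
$$

The substitution $c=(1-\kappa^2\sin^2\theta)^{-1/2}$ identifies $\Psi(b)$ with the expression minimised in (3).

Choose $b_0>2$ with $\varphi(b_0)>\Psi(2)$, and apply (a) on $[1,b_0]$. The lower inequality holds almost everywhere, and we claim that it holds everywhere. If $G_\nu(c)$ is finite, its averages over shrinking one-sided intervals at $c$ converge to $G_\nu(c)$. Indeed, the averaged kernel is bounded by the kernel at $c$ plus a constant, so dominated convergence applies. This proves the claim.

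Integrating against $\sigma_2$ and using (b) gives $F\le\Psi(2)<\varphi(b_0)$. Since $G_\nu\ge0$, the lower inequality extends to $[1,\infty)$. Integrating against $\sigma_b$ now gives $F\le\Psi(b)$ for every $b>1$.

To find the support, put $c=\cosh u$ and $c'=\cosh u'$. The kernel becomes

$$
\log\coth\frac{|u-u'|}2+\log\coth\frac{|u+u'|}2,
$$

and the field becomes the strictly convex function $\frac12\log\cosh2u$. The function $\log\coth(x/2)$ is convex for $x>0$. Suppose the symmetric set $\{u:\cosh u\in\operatorname{supp}\nu\}$ had a bounded complementary interval. Then $G_\nu+\varphi$ would be strictly convex in $u$ on its closure and at most $F$ at its endpoints. It would be below $F$ inside, a contradiction.

The support is therefore $[1,b_*]$, and $b_*>1$ because $G_\nu$ is finite there. Integrating the equality on the support against $\sigma_{b_*}$ gives $F=\Psi(b_*)$. Thus $F=\min_b\Psi(b)=F_*$. ∎

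For the rest of the proof, choose measures $\nu_n=n^{-1}\sum_{j=1}^n\delta_{c_{j,n}}$ on $[1,b_*]$ converging weakly to $\nu$.

### S4.2 Singular targets attaining the rate

Let $n=N-3$ and use the $2n$ points $\pm iy(c_{j,n})$ in (S9). Let $P_N$ be the singular target given by Lemma S3 for this $D$. Since $\deg D\le2N-6$, the functional $\Lambda$ vanishes on all cubic polynomials. In particular $\sum_i\mu_i=\sum_i(1-\lambda_i)\le N$, so

$$
|\Lambda(f)|\le2N\max_{[0,1]}|f|. \tag{S11}
$$

**Two variances exceed $1/5$.** Suppose not, and put $h(\lambda)=(\lambda-1/5)(\lambda-\lambda_N)^2$. Then $\sum_i\mu_ih(\lambda_i)\le0$. The counting function $w$ in Lemma S3 is nondecreasing, so

$$
\int_0^1hw\ge w(1/5)\int_0^1h>0.
$$

The last integral is positive because both nodes $1/2\pm1/(2\sqrt3)$ of the two-point Gauss–Legendre rule exceed $1/5$. This contradicts $\Lambda(h)=0$.

**Bounded frequencies.** The Chebyshev–Markov function $W=\{B(q)+B(-q)\}/2$ is even in $q$. Its denominator is

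$$
\prod_j\{q(s_j)^2-q^2\}=\lambda^{-2n}D(\lambda),
$$

and its numerator has degree at most $2n$ in $q^2=1-1/\lambda$. Thus $W=R(\lambda)/D(\lambda)$ with $\deg R\le2n$. Moreover, $|W|\le1$ on $[0,1]$.

Let $s=iy\ne0$ and suppose $0<|B(q(s))|\le1/2$. Since $B(-q)=1/B(q)$, we have $|W(-1/s)|\ge3/\{8|B(q(s))|\}$. The pole at $-1/s$ cancels in

$$
f_s(\lambda)\left\{1-\frac{W(\lambda)}{W(-1/s)}\right\}.
$$

This function is therefore a polynomial of degree below $2n$ divided by $D$, and $\Lambda$ vanishes on it. As $|f_s|\le|y|$ on $[0,1]$, (S11) gives

$$
|H(iy)|=\frac{|\Lambda(f_sW)|}{|W(-1/s)|}\le6N|y|\,|B(q(iy))|. \tag{S12}
$$

The bound extends by continuity to $y=0$ and to zeros of $B$.

Fix $Y$ with $(1+Y^2)^{1/4}\ge e^{F_*}$. For $|y|\le Y$, every pair factor (S10) is at most a fixed number below one. For large $N$, (S12) therefore applies throughout this range and gives $|H(iy)|\le1$. By (S1) and (S10),

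$$
|L(iy)-L_0(iy)|\le|H(iy)L_0(iy)|\le6NY\exp[-n\{G_{\nu_n}(c)+\varphi(c)\}].
$$

The Green kernel is nonnegative and lower semicontinuous. Thus $c_n\to c$ implies $\liminf_nG_{\nu_n}(c_n)\ge G_\nu(c)$. Compactness and Lemma S4 give

$$
\sup_{|y|\le Y}|L(iy)-L_0(iy)|\le e^{-NF_*+o(N)}. \tag{S13}
$$

**Large frequencies.** We have $|L(iY)|\le2|L_0(iY)|\le2e^{-NF_*}$, and

$$
|L(iy)|=\prod_i(1+y^2\lambda_i^2)^{-1/4}\exp\left\{-\frac{\mu_i\lambda_iy^2}{2(1+y^2\lambda_i^2)}\right\}.
$$

Every factor is nonincreasing in $|y|$. Using the two variances in $(1/5,1)$, we obtain

$$
|L(iy)|^2\le4e^{-2NF_*}\frac{1+Y^2}{1+y^2/25},\qquad|y|\ge Y.
$$

The same bound holds for $L_0$. Together with (S13) and Plancherel's theorem, this shows that the two densities of $\|U\|^2/2$ differ by at most $e^{-NF_*+o(N)}$ in $L^2$.

Under both laws, $\mathbb Ee^{\|U\|^2/4}\le2^{N/2}e^{N/2}\le e^N$. Each density therefore has mass at most $e^{N-N^2/2}$ beyond $N^2$. Cauchy–Schwarz on $[0,N^2]$ now bounds the total variation distance by $e^{-NF_*+o(N)}$. This proves the second assertion of Theorem 2, and also $\limsup_N\omega_N(1)^{1/N}\le\rho_*$.

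### S4.3 The matching lower bound

Let $\widetilde\nu$ be the sum of the images of $\nu$ under $c\mapsto iy(c)$ and $c\mapsto-iy(c)$. Its support is $E=[-iy_*,iy_*]$, where $y_*=y(b_*)$. For $\eta\ge0$ and $\operatorname{Re}s\ge0$, put

$$
\begin{aligned}
\Gamma_\eta(s)&=\int\log\left|\frac{q(s)+q(s'+2\eta)}{q(s)-q(s'+2\eta)}\right|\mathrm d\widetilde\nu(s')\\
&=2\int\log|q(s)+q(s'+2\eta)|\,\mathrm d\widetilde\nu(s')-\int\log|s-2\eta-s'|\,\mathrm d\widetilde\nu(s').
\end{aligned}
$$

Pairing conjugate points shows that $\Gamma_\eta\ge0$. By (S10) and Lemma S4, $\Gamma_0(s)+\frac12\log|1+s|=F_*$ on $E$.

The first integral on the second line is continuous. The logarithmic potential of $\widetilde\nu$ is therefore finite and continuous on its support. By the continuity principle, it is continuous in the whole plane (Ransford, 1995, Theorem 3.1.3). Hence $\Gamma_\eta(s)$ is jointly continuous in $(\eta,s)$.

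Fix $\delta>0$. We can now choose $\eta>0$ so that

$$
\Gamma_\eta(s)+\tfrac12\log|1+s|\le F_*+\delta \tag{S14}
$$

on the rectangle $\Omega=\{\eta\le\operatorname{Re}s\le3\eta,\ |\operatorname{Im}s|\le y_*+\eta\}$.

Suppose that, for infinitely many $N$, some singular target has

$$
\Delta(P)\le e^{-N(F_*+4\delta)}. \tag{S15}
$$

By (S14) and $\Gamma_\eta\ge0$, the condition $A\le1/2$ of Lemma S1 holds on $\Omega$ when $N$ is large.

Use the $2N$ points $2\eta\pm iy(c_{j,N})$ in (S9). Put $f=p/D$, with $p$ from (S4), and write $\|f\|=\max_{[0,1]}|f|>0$. Singularity gives $\lambda_-=0$, and always $\lambda_+\ge1$. Lemma S2 therefore gives $\Lambda(f)\ge\int_0^1|f|$.

The function $f(\lambda)B(\sqrt{1-1/\lambda})$ is holomorphic on the Riemann sphere outside $[0,1]$, because the zeros of $B$ cancel the poles of $f$. As $\lambda$ approaches $[0,1]$, the modulus of each conjugate-pair factor of $B$ tends to one. This convergence is uniform in $j$ and $N$, since the points $s_j$ lie in a fixed compact set. The maximum principle gives the Bernstein–Walsh bound

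$$
|f(\lambda)|\le\frac{\|f\|}{|B(\sqrt{1-1/\lambda})|}. \tag{S16}
$$

In particular, there is $r_0\in(0,1]$, independent of $N$, such that $|f|\le e^{\delta N}\|f\|$ within distance $r_0$ of $[0,1]$. Cauchy's estimate gives $|f'|\le e^{\delta N}\|f\|/r_0$ on $[0,1]$. Thus $|f|\ge\|f\|/2$ on a subinterval of length $r_0e^{-\delta N}/2$, and

$$
\Lambda(f)\ge\tfrac14r_0e^{-\delta N}\|f\|. \tag{S17}
$$

The contour $\partial\Omega$ stays at distance at least $\eta$ from all the $s_j$. Weak convergence of $\nu_N$ therefore gives $-N^{-1}\log|B(q(s))|\to\Gamma_\eta(s)$ uniformly on it. Combining (S3), (S14) and (S16), we obtain for large $N$

$$
\Lambda(f)\le C_\eta\,\Delta(P)\,e^{N(F_*+2\delta)}\|f\|,
$$

where $C_\eta$ does not depend on $N$. With (S17), this bounds $\Delta(P)$ below by a fixed positive multiple of $e^{-N(F_*+3\delta)}$, contradicting (S15). Since $\delta$ was arbitrary, $\liminf_N\omega_N(1)^{1/N}\ge\rho_*$. ∎

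## S5 Remaining proofs

**Proof of Corollary 1.** Apply Theorem 1 with $\ell_N(\varepsilon)\ge\varepsilon^2/N$. The upper bound holds because the score is a function of the path. Neither bound depends on the fit, so the equivalence holds in probability. ∎

**Proof of Proposition 1.** Take $s=x+iy$ with $x=1/N$ and $y=N^{-1/2}$. On the segment from $x$ to $s$,

$$
A\le\sqrt{2N}\,(1+4/N)^{N/4}\Delta(P)\le4\sqrt N\,\Delta(P).
$$

If the last quantity exceeds $1/2$, the stated bound is immediate. Otherwise Lemma S1 gives $|H(s)|\le16\sqrt N\,\Delta(P)$. The function

$$
f(\lambda)=\frac{1-\lambda}{|1+s\lambda|^2}
=\frac{\operatorname{Im}f_s(\lambda)}y-\frac{\operatorname{Re}f_s(\lambda)-(x/y)\operatorname{Im}f_s(\lambda)}{|s|^2}
$$

then satisfies $|\Lambda(f)|\le3N|H(s)|\le48N^{3/2}\Delta(P)$.

Put $S=\sum_i\min\{(1-\lambda_i)^2,1\}$. Since every $\mu_i=0$ and $|1+s\lambda|^2\le13$ on $[0,2]$, we have $\Lambda(f)\ge S/26$. Also $d_{\mathrm{TV}}(P,Q)^2\le4S$. This is immediate when $S\ge1/4$ and follows from (S7) otherwise. The bound follows because $4\cdot26\cdot48<5000$.

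For sharpness, take variances $1+t,1-t,1,\ldots,1$ and let $t\to0$. The first marginal shows that total variation is at least a constant multiple of $t$. Here

$$
\Lambda\{(1-\lambda)^{j-1}\}=\{t^j+(-t)^j\}/j,
$$

which vanishes at $j=1$. The series argument in Section S3.2 gives $\Delta(P)=O(t^2)$. ∎

**Proof of Corollary 2.** Put $\omega=\omega_N(\varepsilon)$. Reject when the empirical CDF of the energies differs from the reference CDF by more than $\omega/2$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds each error probability by $2e^{-n\omega^2/2}$. Thus $n=\lceil2\omega^{-2}\log8\rceil\le6\omega^{-2}$ suffices, and Theorem 1 gives the upper bound.

The lower bound is trivial unless $\ell_N(\varepsilon)\le1/128$. In that case use $P_t$ from Section S3.2, with $t=32\ell_N(\varepsilon)$. A test with the required size and power forces total variation at least $1/2$ between the two laws of the $n$ energies. Their chi-square divergence $(1+\mathcal D_t)^n-1$ must then be at least one. Hence $n\ge(\log2)/\mathcal D_t$, and (S8) completes the proof. ∎

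**Proof of Corollary 3.** If $C_0=0$, the energy is constant and $\Delta_K\ge1/2$. Otherwise $\|U_0\|^2$ has a density and finite moments of every order. Let $j$ be the order of its first cumulant that differs from that of $\chi_d^2$. The remark after Lemma S2 gives $j\le2d$.

If $j\le2$, the law of large numbers or the central limit theorem gives $\liminf_K\Delta_K>0$. Suppose $j\ge3$. Standardised sums of independent copies of a variable with a density and all moments have uniform Edgeworth expansions of every order (Petrov, 1975, Chapter VI). The term of order $K^{-i/2}$ depends only on cumulants through order $i+2$. The two expansions therefore agree before order $K^{-(j-2)/2}$. At that order they differ by a nonzero multiple of the $j$th derivative of the normal CDF. Thus $K^{(j-2)/2}\Delta_K$ has a positive finite limit, which proves the lower bound in (a).

Lemma S3 with $N=d$ and $D=1$ gives a singular law with $j=2d$. For $d\ge2$, its covariance is nonzero, and the preceding expansion gives $\Delta_K=O(K^{1-d})$. For $d=1$, this bound is trivial.

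For (b), use the singular law from Theorem 2 with $N=d$ on each interval. Total variation between product laws is at most the sum of the marginal distances, and applying a score cannot increase it. ∎
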